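\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ALG}{\mathtt{ALG}}
\newcommand{\OPT}{\mathtt{Opt}}
\newcommand{\REC}{\mathtt{REC}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}
\title{How Many Bits Does It Take to Beat Weighted Averages?\\
A Cube-Root Threshold for Clock Synchronization\\ on Independent Meeting Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feinerman and Korman studied drift-free external clock synchronization on independent meeting patterns. They proved that a simple weighted-average algorithm is $\Delta_0$-competitive in variance, where the \emph{Fisher-tightness} $\Delta_0\ge 1$ measures how far the error distributions are from Gaussian. We determine, up to a polylogarithmic factor, the message length needed to improve this guarantee. Estimates must be unbiased, and algorithms may know the distributions and the meeting pattern.

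For every $\Delta>1$, every $\epsilon>0$ and every large $n$, we construct two distributions, depending on $n$ and satisfying $\Delta_0\le\Delta$, for which no algorithm on $n$ sensors with messages of $cn^{1/3}$ bits is $(\Delta-\epsilon)$-competitive. Here $c=c(\Delta,\epsilon)>0$, and memory and local computation are unrestricted. Thus, for short messages, the guarantee of weighted averages is the best possible, including its leading constant.

Conversely, for sub-Gaussian distributions we give a $(1+\epsilon)$-competitive algorithm with messages of $O(n^{1/3}\log^{4/3}n)$ bits, where the constant depends on $\epsilon$, $\Delta_0$ and the sub-Gaussian parameter. The hard distributions are sub-Gaussian. Within this class, the best worst-case competitive ratio therefore drops from $\Delta$ to $1$ at about $n^{1/3}$ bits.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

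A sensor that fuses noisy information can, in principle, maintain a full probability density for the error of its clock and pass this density on. Small devices keep only a mean and a variance. When all errors are Gaussian, nothing is lost. For other errors, one might expect a few more parameters, such as higher moments or quantiles, to recover part of the loss. We show that in the worst case they recover essentially nothing, until the message length reaches a specific power of the population size.

We work in the model of Feinerman and Korman \cite{FK}; see \cite{KGF} for its biological counterpart. Each sensor starts with a noisy reading of an external time. An adversary schedules pairwise observations, subject to the condition that interacting sensors have disjoint histories. An observation yields a noisy measurement of the difference between two clocks, together with a message. The algorithm of \cite{FK}, called $\ALG$, sends one accuracy parameter and takes weighted averages. Its variance is always within a factor $\Delta_0$ of that of the unrestricted optimal algorithm $\OPT$. Here $\Delta_0$ is the largest product of variance and Fisher information among the distributions involved. The lower bounds in \cite{FK} concern $\OPT$. They leave open whether the factor $\Delta_0$ is a weakness of $\ALG$ or is forced by limited communication.

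Communication lower bounds for estimation are well developed \cite{DJWZ,BGMNW,BHO}. For location parameters, the large losses in these works come from high dimension, whereas here the unknown is a single number. We use the identity, central in Barnes, Han and \"Ozg\"ur \cite{BHO}, that expresses the Fisher information of a message through the conditional expectation of the score. Closer in spirit is the work of Kipnis and Duchi \cite{KD}. They show, under regularity conditions, that non-adaptive one-bit encoders cannot be optimal at all values of a scalar parameter at once. We exploit the same obstacle for messages of polynomial length that summarize many samples.

Our hard density is a variant of the Gaussian with sawtooth noise of Gupta, Lee, Price and Valiant \cite{GLPV}. They observed that the Fisher information in teeth of width $w$ becomes usable only with about $1/w^2$ samples. Their setting is centralized. We show that, for suitably spaced teeth, this information cannot be accumulated through short messages.

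On the algorithmic side, $\OPT$ is a form of belief propagation with continuous variables. Noorshams and Wainwright \cite{NW} approximate such messages by orthogonal series. Our algorithm instead performs exact inference from degraded data, an idea used in the construction of polar codes \cite{TV} and in quantized belief propagation \cite{GRP}. We are not aware of an earlier lower bound on the competitive ratio of short-message algorithms on independent patterns, or of an earlier determination of the threshold below.

\subsection{Our contribution}

A \emph{$B$-bit algorithm} sends at most $B$ bits in each observation and keeps its estimates unbiased. It may know the distributions and the meeting pattern, and it has unlimited memory, computation and shared randomness. The accuracy parameter of $\ALG$ depends only on the pattern and the variances, so $\ALG$ is a $0$-bit algorithm. Formal definitions appear in Section~\ref{sec:prelim}.

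\paragraph{A lower bound for short messages.}
Our main result shows that the ratio of $\ALG$ cannot be improved even by a constant factor close to one.

\begin{theorem}\label{thm:lower}
For every $\Delta>1$ and $\epsilon>0$ there are $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ there is a $2$-sub-Gaussian family $\cF=\{\Phi,N\}$, with Gaussian noise $N$ and $\Delta_0\le\Delta$, such that no $B$-bit algorithm on $n$ sensors with $B\le cn^{1/3}$ is $(\Delta-\epsilon)$-competitive.
\end{theorem}

In the hard instance, all sensors have the initial distribution $\Phi$, and each makes at most $\log_2 n$ observations. The family depends on $n$, and its noise variance is of order $n^{-6}$. So there is no conflict with \cite[Lemma D.2]{FK}, which concerns a fixed family with Gaussian noise as the number of rounds tends to infinity.

The theorem covers algorithms that send finite-precision parameters, together with any real parameters that do not depend on the data. It does not cover data-dependent reals of infinite precision, since one such number can encode all the measurements.

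\paragraph{A nearly optimal algorithm.}
The exponent $1/3$ is tight for sub-Gaussian families. The next theorem allows non-Gaussian noise, and sensors whose variances differ by arbitrary factors.

\begin{theorem}\label{thm:upper}
For all $\Delta,\kappa\ge1$ and $\epsilon\in(0,1]$ there is a constant $C$ with the following property. For every $n\ge2$ and every $\kappa$-sub-Gaussian family with $\Delta_0\le\Delta$, there is a $(1+\epsilon)$-competitive $B$-bit algorithm on $n$ sensors with $B\le Cn^{1/3}\log^{4/3}n$.
\end{theorem}

This algorithm uses its knowledge of the past meeting pattern, and we make no claim about its running time. Two corollaries follow. The first combines both theorems with the $\Delta_0$-competitiveness of $\ALG$. The second follows from Theorem~\ref{thm:lower} by leaving surplus sensors idle.

\begin{corollary}
Fix $\Delta>1$. Let $\lambda(n,B)$ be the best competitive ratio of a $B$-bit algorithm on $n$ sensors, in the worst case over $2$-sub-Gaussian families with $\Delta_0\le\Delta$. As $n\to\infty$,
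\[
\lambda(n,B)\to\Delta\quad\text{if } B=o(n^{1/3}),\qquad
\lambda(n,B)\to1\quad\text{if } B=\omega(n^{1/3}\log^{4/3}n).
\]
\end{corollary}

\begin{corollary}
For every $B$, $\Delta>1$ and $\epsilon>0$, there is a fixed family of two distributions with $\Delta_0\le\Delta$ on which no $B$-bit algorithm is $(\Delta-\epsilon)$-competitive in any sufficiently large population.
\end{corollary}

\section{Preliminaries}\label{sec:prelim}

\subsection{The Model}

\paragraph{Distributions.}
As in \cite{FK}, a density $\Phi$ is \emph{smooth} if it is positive and differentiable, and its Fisher information $J_\Phi=\int(\Phi')^2/\Phi$ is finite. Let $\cF$ be a finite family of smooth densities with mean zero and finite variance. One of them is the noise density $N$, whose variance we denote by $\sigma^2$. Set $\Delta_0=\max_{\Phi\in\cF}\var(\Phi)J_\Phi$. The family is \emph{$\kappa$-sub-Gaussian} if, for each $\Phi\in\cF$ and $\xi\sim\Phi$,
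\[
\E e^{s\xi}\le e^{\kappa^2s^2\var(\Phi)/2}\qquad\text{for all real } s .
\]

\paragraph{Opinions.}
Clocks do not drift, so the task is to estimate the unknown starting time $\tau\in\mathbb R$. Sensor $a$ is assigned a density $\Phi_a\in\cF$. Its initial opinion is $x_a(0)=X_a=\tau+\xi_a$, where the offsets $\xi_a\sim\Phi_a$ are independent.

\paragraph{Rounds and communication.}
In round $t\ge1$, each sensor may observe one other sensor, according to a pattern fixed in advance. If $a$ observes $b$, it receives the measurement
\[
x_b(t-1)-x_a(t-1)+\eta,
\]
with fresh noise $\eta\sim N$. It also receives a message computed from what $b$ knew after round $t-1$. Sensor $a$ then shifts its opinion to $x_a(t)$.

\paragraph{Independent meeting patterns.}
Let $\cR_a(0)=\{a\}$. If $a$ observes $b$ in round $t$, let $\cR_a(t)=\cR_a(t-1)\cup\cR_b(t-1)$. Otherwise let $\cR_a(t)=\cR_a(t-1)$. The pattern is \emph{independent} if all these unions are disjoint.

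\subsection{Algorithms with short messages}

In a \emph{$B$-bit algorithm}, each message takes at most $2^B$ values, and $\E_\tau x_a(t)=\tau$ for all $a$, $t$ and $\tau$. A sensor knows its identity, all the distributions, the whole pattern and a shared random string $\Omega$. It may use these, its initial opinion and everything it has received in any measurable way.

Algorithm $\ALG$ acts as follows when $a$ observes $b$. Let $V_a,V_b$ be the current variances of their opinions, and let $y$ be the measurement. Then $a$ shifts its opinion by $yV_a/(V_a+V_b+\sigma^2)$.

\subsection{Competitive analysis}

Let $\cD_a(t)$ consist of one value $\xi_{b'}-\xi_b+\eta$ for each observation that can influence $a$ by round $t$. Here $b$ is the observer, $b'$ is the observed sensor, and $\eta$ is the noise of that observation. With unlimited messages, $a$ can learn $\cD_a(t)$, because earlier shifts can be reported and subtracted. The benchmark is
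\[
x_a(t,\OPT)=X_a-\E[\xi_a\mid\cD_a(t)] .
\]
No shift computed from $\cD_a(t)$ has smaller mean square error. This is Pitman's estimator, which is also minimax among all estimators based on $(X_a,\cD_a(t))$ \cite[Chapter 5]{LC}. It is therefore the optimal algorithm of \cite{FK} when $\tau$ is chosen adversarially.

An algorithm $A$ is \emph{$\lambda$-competitive} if
\[
\var_\tau(x_a(t,A))\le\lambda\,\var(x_a(t,\OPT))
\]
for all assignments, all independent patterns, and all $a$, $t$ and $\tau$. We use one result from the source paper.

\begin{theorem}[{\cite[Theorem 1.2]{FK}}]\label{thm:FK}
Algorithm $\ALG$ is unbiased and $\Delta_0$-competitive.
\end{theorem}

\subsection{Information inequalities}

Information is measured in nats, and $\mathcal L(\cdot)$ denotes a law. For densities $p,q$ and any function $F$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hell}
|\E_pF-\E_qF|\le\|\sqrt p-\sqrt q\|_2\,\big(2\E_pF^2+2\E_qF^2\big)^{1/2}.
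\end{equation}
Moreover, $\|\sqrt p-\sqrt q\|_2^2\le\KL(p\|q)$.

Let $p$ be a product of smooth densities with Fisher informations $J_i$. Then $\sqrt p$ lies in the Sobolev space $H^1$. Since the scores of the coordinates are independent and centered, every vector $\theta$ satisfies
\begin{equation}\label{eq:dir}
\|\sqrt p(\cdot-\theta)-\sqrt p\|_2^2\le\|\partial_\theta\sqrt p\|_2^2=\tfrac14\textstyle\sum_i\theta_i^2J_i .
\end{equation}
We also use the Donsker--Varadhan inequality in the form familiar from \cite{RZ,XR}: for bounded $F$,
\begin{equation}\label{eq:DV}
\E F(X,W)\le I(X;W)+\sup_y\,\ln\E e^{F(X,y)} .
\end{equation}
Finally, for any laws $q_W$ that depend only on $W$,
\begin{equation}\label{eq:var}
I(X;Y\mid W)\le\E\,\KL\big(\mathcal L(X\mid Y,W)\,\|\,q_W\big).
\end{equation}

\section{Technical difficulties}

This section is informal. A sender that knew $\tau$ very accurately could place almost all of its Fisher information in one number, the score of its samples at that point. But a sender with $m$ sensors in its history knows $\tau$ only to within about $m^{-1/2}$, while a later recipient may know it to within about $n^{-1/2}$. The sender can describe its likelihood at roughly $\sqrt{n/m}$ positions, or it can forward its $m$ samples. These costs meet at $m=n^{1/3}$.

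The lower bound must rule out every other encoding. In particular, an opinion is a real number, and a sender can hide information in it. We therefore bound the mutual information carried by the message and the measurement together. To obtain the exact constant, we must also show that $\OPT$ uses almost all of the Fisher information at the given, finite value of $n$.

The upper bound faces histories of depth up to $n$, along which approximation errors could compound. We use $\ALG$ as a coordinate system. Its normalized measurements turn out to be orthonormal linear forms in the underlying errors, which removes all differences of scale. We then measure loss by conditional mutual information, which accumulates at most additively along a history.

\section{A lower bound for short messages}

Fix $D>0$ and a small $\beta\in(0,1/4)$. In this section and in Appendices~\ref{app:density} and~\ref{app:opt}, $C$ denotes constants that depend only on $D$. We take $n$ sufficiently large in terms of $D$ and $\beta$, and $o(1)$ refers to $n\to\infty$. Assume for now that $n=2^d$.

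\subsection{The hard instance}

\paragraph{The pattern.}
Identify the sensors with $\{0,1\}^d$. In round $j\le d$, sensor $a$ observes $a\oplus e_j$. The set $\cR_a(j)$ is the subcube through $a$ in which the first $j$ coordinates vary. Hence this \emph{cube pattern} is independent.

\paragraph{The distributions.}
The noise is Gaussian with $\sigma=n^{-3}$. Let $m=2^k$ be the largest power of two not exceeding $\beta^2n^{1/3}$, and set
\[
P=\frac{\beta}{\sqrt m},\qquad w=\frac Pm,\qquad \alpha=\sqrt{DPw}=\frac{\beta\sqrt D}{m}.
\]
Fix an even $C^2$ function $g$, supported in $[-\frac12,\frac12]$, with $\int(g')^2=1$. Let $\phi$ be the standard Gaussian density. Every sensor has the initial density
\[
\Phi(x)\propto\phi(x)e^{G(x)},\qquad\text{where}\quad G(x)=\alpha\sum_{j\in\mathbb Z}g\Big(\frac{x-jP}{w}\Big).
\]
Thus $\Phi$ is a Gaussian with low teeth of width $w$, repeated with period $P$. It is even and smooth. Its score is
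\[
\rho(x):=-\Phi'(x)/\Phi(x)=x+r(x),\qquad r:=-G'.
\]
The function $r$ is odd and $P$-periodic. Write $\langle f\rangle$ for the average of a $P$-periodic function $f$ over one period. Write $J=J_\Phi$, and let $\xi\sim\Phi$. The following estimates are verified in Appendix~\ref{app:density}.

\begin{lemma}\label{lem:density}
The family $\{\Phi,N\}$ is $2$-sub-Gaussian, $\var(\Phi)=1+o(1)$, and $J=1+D+o(1)$. Moreover,
\[
\langle|r|\rangle\le\sqrt{D/m},\qquad \|r\|_\infty\le C\sqrt m,\qquad \|\rho'\|_\infty\le Cn,
\]
and, uniformly in $u\in\mathbb R$,
\[
\E\,r(\xi-u)^2\le C,\qquad |\E\,r(\xi-u)|=o(m^{-1/2}),\qquad \E\,\rho'(\xi-u)^2\le C/w^2 .
\]
\end{lemma}

The teeth thus supply $D$ units of Fisher information per sensor, in addition to the one unit of the Gaussian. The next lemma, proved in Appendix~\ref{app:opt}, says that $\OPT$ uses nearly all of it.

\begin{lemma}\label{lem:opt}
On the cube pattern, every sensor $a$ has $\var(x_a(d,\OPT))\le(1+C\beta)/(nJ)$.
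\end{lemma}

\subsection{The Fisher information in a short message}

We now show that a short message loses almost all of the information in the teeth, for most $\tau$ in a period.

\begin{lemma}\label{lem:block}
Let $s\le m$, and let $X=(X_1,\dots,X_s)$ be i.i.d.\ with density $\Phi(\cdot-\tau)$. Let $W$ be obtained from $X$ by a randomized map that does not depend on $\tau$. Suppose that $I(X;W)\le\beta^2m$ when $\tau=0$. Put $R_\tau=\sum_ir(X_i-\tau)$ and $Y_\tau=\E_\tau[R_\tau\mid W]$. Then
\[
\frac1P\int_0^P\E_\tau Y_\tau^2\,d\tau\le C\beta^{2/3}s^{2/3}m^{1/3}.
\]
\end{lemma}

\begin{proof}
We first bound the first absolute moment of $Y_\tau$. Let $\psi(W,\tau)$ be the sign of $Y_\tau$. Bayes' formula gives a version of it that is jointly measurable. Then $\E_\tau|Y_\tau|=\E_\tau[\psi(W,\tau)R_\tau]$.

For $\tau\in[0,P]$, we replace $\E_\tau$ by $\E_0$ in this expression. By \eqref{eq:dir}, the square roots of the two densities of $X$ are within $\frac12P\sqrt{sJ}\le C\beta$ in $L^2$. By Lemma~\ref{lem:density}, $\E_\tau R_\tau^2\le Cs$ and
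\[
\E_0R_\tau^2\le Cs+s^2\cdot o(1/m)\le Cs .
\]
Applying \eqref{eq:hell} to the function $\E[\psi(W,\tau)\mid X]\,R_\tau$ of $X$ gives
\[
\E_\tau|Y_\tau|\le\E_0[\psi(W,\tau)R_\tau]+C\beta\sqrt s .
\]
Now average over $\tau$. We obtain
\begin{equation}\label{eq:avg}
\frac1P\int_0^P\E_\tau|Y_\tau|\,d\tau\le\E_0\sum_{i=1}^sh_W(X_i)+C\beta\sqrt s,
\quad\text{where}\quad
h_y(x)=\frac1P\int_0^P\psi(y,\tau)\,r(x-\tau)\,d\tau .
\end{equation}
The averaging makes every summand small. Indeed, for each fixed $y$,
\[
|h_y|\le\langle|r|\rangle\le\sqrt{D/m}\qquad\text{and}\qquad|\E_0h_y(X_1)|=o(m^{-1/2}).
\]
Since $s\le m$, Hoeffding's lemma gives, uniformly in $y$ and for every $\lambda>0$,
\[
\ln\E_0\exp\Big(\lambda\sum_ih_y(X_i)\Big)\le\lambda\cdot o(\sqrt s)+\frac{\lambda^2sD}{2m}.
\]
Apply \eqref{eq:DV} with $\lambda=\beta m/\sqrt s$. This yields
\[
\E_0\sum_ih_W(X_i)\le\frac{\beta^2m}{\lambda}+o(\sqrt s)+\frac{\lambda sD}{2m}\le C\beta\sqrt s .
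\]
Hence the left side of \eqref{eq:avg} is at most $C\beta\sqrt s$.

Next we bound the fourth moment. Since $r$ is odd and $\Phi$ is even, $\E\,r(\xi)=0$. By Jensen's inequality and Lemma~\ref{lem:density},
\[
\E_\tau Y_\tau^4\le\E_\tau R_\tau^4\le s\,\E\,r(\xi)^4+3s^2\big(\E\,r(\xi)^2\big)^2\le Csm .
\]
Finally, take $\tau$ uniform in $[0,P]$ and apply H\"older's inequality in the form $\E Y^2\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}$. The resulting bound is $C(\beta\sqrt s)^{2/3}(sm)^{1/3}$, as claimed.
\end{proof}

\subsection{The variance on the cube pattern}

\begin{lemma}\label{lem:cube}
Consider a $B$-bit algorithm with $B\le\beta^2m$. Suppose that on the cube pattern all its opinions have variance at most $n$, for every $\tau$. Then for every sensor $a$ there is a $\tau\in[0,P]$ with
\[
\var_\tau(x_a(d))\ge(1-C\beta^{1/3})/n .
\]
\end{lemma}

\begin{proof}
By relabeling, assume $a=0$. Call a sensor a \emph{leader} if its first $k$ coordinates are zero. There are $n/m$ leaders, and after round $k$ they observe only leaders.

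In round $j\le k$, a leader $b$ observes $b'=b\oplus e_j$. Call $\mathcal B_{b,j}=\cR_{b'}(j-1)$ a \emph{block}. It has $2^{j-1}$ sensors, and the blocks partition the non-leaders. Let $M$ and $\eta$ be the message and the noise of this observation, and define
\[
W_{b,j}=\big(\Omega,\;M,\;x_{b'}(j-1)+\eta\big).
\]
This variable is a function of the initial opinions in the block, of $\Omega$, and of noise variables used by no other block.

A Gaussian maximizes differential entropy for a given variance, and $\eta$ is independent of the other ingredients of $W_{b,j}$. Hence the mutual information between $W_{b,j}$ and the initial opinions in its block is at most
\[
B\ln2+\tfrac12\ln(1+n/\sigma^2)\le\beta^2m\ln2+4\ln n\le\beta^2m .
\]
So Lemma~\ref{lem:block} applies to each block. Denote the resulting variable $Y_\tau$ by $Y_\tau^{b,j}$.

Let $\mathcal G$ be generated by all the $W_{b,j}$, the initial opinions of the leaders, and the noise in observations between leaders. By induction on the rounds, the states of all leaders are $\mathcal G$-measurable. In particular, so is $x_0(d)$.

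Let $S_\tau=\sum_v\rho(X_v-\tau)$, where the sum is over all sensors. Differentiating the identity $\E_\tau x_0(d)=\tau$ gives $\E_\tau[(x_0(d)-\tau)S_\tau]=1$. This is justified because $|\rho(x)|\le|x|+\|r\|_\infty$ and $\Phi$ has Gaussian tails, so the likelihood ratio is differentiable in $L^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CR}
1\le\var_\tau(x_0(d))\cdot\big\|\E_\tau[S_\tau\mid\mathcal G]\big\|_2^2 .
\end{equation}

Split $S_\tau$ according to $\rho(x)=x+r(x)$. The linear part has norm $\sqrt{n\,\var(\Phi)}$. Given $\Omega$, the blocks and the leaders' initial opinions are independent. Hence the conditional expectation of the second part is
\[
\sum_{\text{leaders }b}\Big(r(X_b-\tau)+\sum_{j=1}^kY_\tau^{b,j}\Big).
\]
Given $\Omega$, all these terms are independent and have mean zero, so their second moments add. By Lemma~\ref{lem:block}, the total, averaged over $\tau\in[0,P]$, is at most
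\[
\frac nm\Big(C+C\beta^{2/3}m^{1/3}\sum_{j=1}^k2^{2(j-1)/3}\Big)\le C\beta^{2/3}n .
\]
For some $\tau\in[0,P]$, the triangle inequality therefore gives $\|\E_\tau[S_\tau\mid\mathcal G]\|_2\le(1+C\beta^{1/3})\sqrt n$. The lemma follows from \eqref{eq:CR}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\epsilon<\Delta-1$. Choose $D$ so that $1+D=\Delta-\epsilon/2$. By Lemma~\ref{lem:density}, $\Delta_0\le\Delta$ for large $n$.

Suppose that an algorithm with $B\le\beta^2m$ is $(\Delta-\epsilon)$-competitive. Its variances are at most $\Delta\var(\Phi)\le n$, so Lemma~\ref{lem:cube} applies. Together with Lemma~\ref{lem:opt}, it shows that the competitive ratio is at least
\[
(1-C\beta^{1/3})\big(\Delta-\epsilon/2-o(1)\big).
\]
This exceeds $\Delta-\epsilon$ when $\beta$ is a small enough constant and $n$ is large, a contradiction.

For general $n$, run the construction on the largest power of two not exceeding $n$, and leave the other sensors idle. Then $\beta^2m\ge\beta^4n^{1/3}/3$, so we may take $c=\beta^4/3$.
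\end{proof}

\section{A nearly optimal algorithm}

In this section $\cF$ is $\kappa$-sub-Gaussian and $\Delta_0\le\Delta$. Fix an assignment of distributions and an independent pattern.

\subsection{Weighted averages as a coordinate system}

A \emph{node} is a sensor together with the number of observations it has made. Nodes with no observations are leaves. Any other node $v$ has two children: the preceding node $u$ of the same sensor, and the node $u'$ that it observed. By independence, the descendants of $v$ form a binary tree $\cT_v$ with fewer than $n$ internal nodes.

Let $e_v$ be the error of $\ALG$ at $v$, and let $V_v$ be its variance. At an internal node, write $\eta_v$ for the noise and $V'=V_{u'}+\sigma^2$. The measurement and the update of $\ALG$ are
\[
y_v=e_{u'}+\eta_v-e_u,\qquad e_v=e_u+\frac{V_u}{V_u+V'}\,y_v .
\]
Normalize these by setting $U_v=e_v/\sqrt{V_v}$ and $Z_v=y_v/\sqrt{V_u+V'}$. We call $Z_v$ the \emph{innovation} at $v$. Let $\bZ_v$ be the vector of all innovations in $\cT_v$. Let $\mathbf X_v$ be the vector of the offsets and noises in $\cT_v$, each scaled to variance one. The coordinates of $\mathbf X_v$ are independent and $\kappa$-sub-Gaussian, and each has Fisher information at most $\Delta$.

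\begin{lemma}\label{lem:orth}
The variable $U_v$ and the entries of $\bZ_v$ are orthonormal linear forms in $\mathbf X_v$. The error of $\OPT$ at $v$ is $\sqrt{V_v}\,(U_v-\E[U_v\mid\bZ_v])$.
\end{lemma}

\begin{proof}
All these variables are linear in $\mathbf X_v$ and have variance one, so it suffices to show that they are uncorrelated. We argue by induction. First, $\mathrm{cov}(e_v,y_v)=-V_u+V_u=0$. Next, $U_v$ and $Z_v$ are linear combinations of $U_u$, $U_{u'}$ and $\eta_v$. Each of these three is uncorrelated with $\bZ_u$ and with $\bZ_{u'}$, either by induction or by independence. Finally, $\bZ_u$ and $\bZ_{u'}$ are independent.

For the second claim, $y_v$ differs from the corresponding entry of $\cD_a(t)$ only by the total shifts of $\ALG$ at $u$ and $u'$. By induction, $\bZ_v$ and $\cD_a(t)$ therefore determine each other. They also determine the total shift $e_v-\xi_a$, where $a$ is the sensor of $v$. Hence $\xi_a-\E[\xi_a\mid\cD_a(t)]=e_v-\E[e_v\mid\bZ_v]$.
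\end{proof}

We will round such linear forms. For $0<h\le1$, put $\Lambda=2\kappa\sqrt{\ln(6\kappa/h^3)}$. Let $[x]_h$ be the index of the cell $[jh,(j+1)h)$ containing $x$, provided that this cell meets $[-\Lambda,\Lambda]$. Otherwise let $[x]_h$ be a special symbol. The number of possible values is
\[
L(h)=O_\kappa\big(h^{-1}\sqrt{\log(2/h)}\big).
\]
The next lemma is proved in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
Let $F$ be a unit linear form in $\mathbf X_v$, and let $Y$ be a function of linear forms orthogonal to $F$. Then $I(F;Y\mid[F]_h)\le2\Delta h^2$.
\end{lemma}

\subsection{The algorithm}

Set
\[
\gamma=\frac{\epsilon^2}{2048\,\kappa^4\Delta^3},\qquad k=\big\lceil(n\ln n)^{1/3}\big\rceil,\qquad h_0=\sqrt{\frac\gamma n},\qquad h_1=\sqrt{\frac{\gamma k}{n}} .
\]
Note that $k\le n$, so $h_1\le1$. Let $L=L(h_1)$ and $K=\lceil L/h_1^2\rceil$.

Each node $v$ holds a \emph{record} $M_v$, which is also its message. A record is a list of at most $k$ rounded innovations and at most one \emph{summary}. Leaves have empty records. An internal node acts as follows.

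\begin{center}
\fbox{\parbox{0.92\textwidth}{
\underline{\bf Algorithm $\REC$}
\begin{itemize}
\item {\bf Merge:} form the list $M_v^+=(M_u,M_{u'},[Z_v]_{h_0})$.
\item {\bf Compress if needed:} if $M_v^+$ has at most $k$ rounded innovations and at most one summary, set $M_v=M_v^+$. Otherwise, compute $\pi_j=\Pr([U_v]_{h_1}=j\mid M_v^+)$ for each of the $L$ values $j$, and let $M_v$ be the single summary $(\lceil K\pi_j\rceil)_j$.
\item {\bf Update opinion:} adopt the opinion of $\ALG$ minus the correction $\sqrt{V_v}\,\E[U_v\mid M_v]$.
\end{itemize}}}
\end{center}

These steps can be carried out locally. The layout of each record, and the laws used to compute $\pi$ and the corrections, depend only on $\cT_v$ and the distributions in it. The observer holds $M_u$ and receives $M_{u'}$, so it knows the corrections at both children. Removing them from its actual measurement gives $y_v$ exactly. It can then compute $M_v$ and the required shift.

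Each correction has mean zero, so $\REC$ is unbiased. The length of a record in bits is at most
\[
k\lceil\log_2L(h_0)\rceil+L\lceil\log_2(K+1)\rceil=O(n^{1/3}\log^{4/3}n),
\]
because $L=O(\sqrt{(n/k)\log n})=O(k)$.

\subsection{The loss of information}

Define the loss at $v$ by $\ell_v=I(U_v;\bZ_v\mid M_v)$.

\begin{lemma}\label{lem:loss}
Every node satisfies $\ell_v\le8\Delta\gamma$.
\end{lemma}

\begin{proof}
The loss at a leaf is zero. At an internal node, each of
\[
\bZ_v,\qquad(M_u,M_{u'},Z_v),\qquad M_v^+,\qquad M_v
\]
is a function of the one before it. The chain rule therefore gives
\begin{equation}\label{eq:chain}
\ell_v=I(U_v;\bZ_u,\bZ_{u'}\mid M_u,M_{u'},Z_v)+I(U_v;Z_v\mid M_v^+)+I(U_v;M_v^+\mid M_v).
\end{equation}

The first term is at most
\[
I(U_v,Z_v;\bZ_u,\bZ_{u'}\mid M_u,M_{u'})\le I(U_u,U_{u'},\eta_v;\bZ_u,\bZ_{u'}\mid M_u,M_{u'})=\ell_u+\ell_{u'} .
\]
The equality holds because $(U_u,\bZ_u)$, $(U_{u'},\bZ_{u'})$ and $\eta_v$ are independent.

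The second term is at most $I(Z_v;U_v,M_u,M_{u'}\mid[Z_v]_{h_0})$. By Lemmas~\ref{lem:orth} and~\ref{lem:round}, this is at most $2\Delta h_0^2$.

The third term vanishes unless $v$ compresses. In that case put $\hat U=[U_v]_{h_1}$. Since $M_v$ is a function of $M_v^+$,
\[
I(U_v;M_v^+\mid M_v)\le I(\hat U;M_v^+\mid M_v)+I(U_v;M_v^+\mid\hat U).
\]
The last term is at most $2\Delta h_1^2$, again by Lemmas~\ref{lem:orth} and~\ref{lem:round}. For the other term, let $q$ be the summary normalized to a probability vector. Then $q_j\ge K\pi_j/(K+L)$, so \eqref{eq:var} gives
\[
I(\hat U;M_v^+\mid M_v)\le\E\,\KL(\pi\|q)\le\ln(1+L/K)\le h_1^2 .
\]
Thus a compression contributes at most $3\Delta h_1^2$ to \eqref{eq:chain}.

It remains to count the compressions in $\cT_v$. Those that consume more than $k$ rounded innovations number at most $n/k$, since each innovation is consumed at most once in the tree. Each of them increases the number of unconsumed summaries by at most one. Every other compression replaces two summaries by one. So there are at most $2n/k$ compressions in all. Summing \eqref{eq:chain} over $\cT_v$ gives
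\[
\ell_v\le2\Delta nh_0^2+\frac{2n}{k}\cdot3\Delta h_1^2=8\Delta\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\mu=\E[U_v\mid\bZ_v]$ and $\mu'=\E[U_v\mid M_v]$. By Lemma~\ref{lem:orth}, the variance of $\REC$ at $v$ exceeds that of $\OPT$ by exactly $V_v\,\E(\mu-\mu')^2$.

Let $p$ be the law of $(U_v,\bZ_v)$. Let $q$ be the law of $(U',\bZ_v)$, where, given $\bZ_v$, the variable $U'$ is drawn from $\mathcal L(U_v\mid M_v)$. Then $\KL(p\|q)=\ell_v$. The function $F(x,z)=x\cdot(\mu-\mu')(z)$ satisfies
\[
\E_pF=\E[\mu(\mu-\mu')]=\E(\mu-\mu')^2,\qquad \E_qF=\E[\mu'(\mu-\mu')]=0 .
\]
Under either law, $\E F^2\le\|\mu-\mu'\|_4^2\|U_v\|_4^2\le4\E U_v^4$. Since $U_v$ is $\kappa$-sub-Gaussian, $\E U_v^4\le16\kappa^4$. So \eqref{eq:hell} and Lemma~\ref{lem:loss} give
\[
\E(\mu-\mu')^2\le16\kappa^2\sqrt{\ell_v}\le16\kappa^2\sqrt{8\Delta\gamma}=\epsilon/\Delta .
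\]
By Theorem~\ref{thm:FK}, the variance of $\OPT$ at $v$ is at least $V_v/\Delta$. Hence $\REC$ is $(1+\epsilon)$-competitive.
\end{proof}

\section{Conclusion}

Fisher-tightness entered \cite{FK} as a parameter in the analysis of one algorithm. Theorem~\ref{thm:lower} shows that it is the exact worst-case competitive ratio of algorithms with $o(n^{1/3})$-bit messages. Theorem~\ref{thm:upper} shows that, for sub-Gaussian errors and known patterns, slightly longer messages remove almost the whole loss.

Several questions remain. The two bounds differ by a factor $\log^{4/3}n$. We do not know whether the exponent remains $1/3$ under a variance assumption alone, or whether the upper bound can be attained by sensors that do not know the past pattern. Lower bounds for algorithms that use exact reals but only a few arithmetic operations per round would require a different argument.

\appendix
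\begin{center}\textbf{\large APPENDIX}\end{center}

\section{Proof of Lemma~\ref{lem:density}}\label{app:density}

The normalization of $g$ gives $\int|g'|\le1$ and $|g|\le1$. The teeth do not overlap, so $|G|\le\alpha$, and a change of variables gives
\[
\langle r^2\rangle=\frac{\alpha^2}{Pw}=D,\qquad
\langle|r|\rangle\le\frac\alpha P=\sqrt{\frac Dm},\qquad
\langle(r')^2\rangle\le\frac{C}{w^2}.
\]
Also $\|r\|_\infty\le C\alpha/w\le C\sqrt m$ and $\|r'\|_\infty\le C\alpha/w^2\le Cm^2/\beta\le Cn$. Since $\rho'=1+r'$, this proves the first three displayed bounds of the lemma.

Since $|G|\le\alpha$, we have $e^{-2\alpha}\le\Phi/\phi\le e^{2\alpha}$. In particular, $\var(\Phi)=1+o(1)$. The total variation of $\phi$ is less than one, so for every $x$ the Riemann sum $P\sum_j\phi(x+jP)$ is within $P$ of $1$. Hence, uniformly over $u$ and over nonnegative $P$-periodic functions $f$,
\[
\E f(\xi-u)=(1+o(1))\langle f\rangle .
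\]
Taking $f=r^2$ and $f=(r')^2$ gives the two second-moment bounds, and also $\E\,r(\xi)^2=D+o(1)$. The positive and negative parts of $r$ have equal averages. Applying the same estimate to each gives $|\E\,r(\xi-u)|=o(\langle|r|\rangle)=o(m^{-1/2})$.

Integration by parts gives $\E[\xi\rho(\xi)]=1$, so $\E[\xi\,r(\xi)]=1-\var(\Phi)=o(1)$. Therefore $J=\E(\xi+r(\xi))^2=1+D+o(1)$.

Finally, for large $n$ we have $\Phi\le2\phi$ and $\var(\Phi)\ge1/2$. By symmetry,
\[
\E e^{s\xi}=1+\E(\cosh s\xi-1)\le1+2(e^{s^2/2}-1)\le e^{s^2}\le e^{2s^2\var(\Phi)} .
\]
Thus $\Phi$ is $2$-sub-Gaussian, and so is the Gaussian $N$. \qed

\section{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

We exhibit a rule with small mean square error. It is the classical one-step estimator, with sample splitting \cite[Section 5.7]{vdV}. Number the sensors $1,\dots,n$, and put $n_1=\lceil\beta n\rceil$ and $n_2=n-n_1$. For $x\in\mathbb R^n$ define
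\[
T_0(x)=\frac1{n_1}\sum_{i\le n_1}x_i,\qquad
T(x)=T_0(x)+\frac1{Jn_2}\sum_{i>n_1}\rho\big(x_i-T_0(x)\big).
\]
By adding entries of $\cD_a(d)$ along paths, sensor $a$ obtains $X_i-X_a+\zeta_i$ for every $i$, where $\zeta_i$ is a sum of at most $d$ noise terms. Adding a constant to all coordinates of $x$ adds that constant to $T(x)$. Hence $T(X+\zeta)-X_a$ is a function of $\cD_a(d)$, and the variance of $\OPT$ is at most $\E(T(X+\zeta)-\tau)^2$.

The noise has a negligible effect. Since $\|\rho'\|_\infty\le Cn$, we have $|T(X+\zeta)-T(X)|\le Cn\max_i|\zeta_i|$. The $L^2$ norm of this bound is at most $Cn\sqrt{nd}\,\sigma\le C/n=o(n^{-1/2})$. So it suffices to prove that $\E(T(X)-\tau)^2\le(1+C\beta)/(nJ)$.

By Lemma~\ref{lem:density} and Minkowski's inequality,
\begin{equation}\label{eq:lip}
\|\rho(\xi-u)-\rho(\xi)\|_2\le C|u|/w .
\end{equation}
Let $f(u)=\E\rho(\xi-u)=\int\rho(x)\Phi(x+u)\,dx$. Then $f(0)=0$ and $f'(u)=-\E[\rho(\xi-u)\rho(\xi)]$. By \eqref{eq:lip}, $|f'(u)+J|\le C|u|/w$, and so
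\[
|u+f(u)/J|\le Cu^2/w .
\]
Put $\delta=T_0(X)-\tau$. This variable is independent of the last $n_2$ samples. Separating the conditional bias from the conditional variance, and using \eqref{eq:lip} again, we get
\[
\E\big[(T(X)-\tau)^2\mid\delta\big]\le\frac{C\delta^4}{w^2}+\frac{(\sqrt J+C|\delta|/w)^2}{J^2n_2}.
\]
Now $\E\delta^2\le C/(\beta n)$ and $\E\delta^4\le C/(\beta n)^2$. Also $nw^2=n\beta^2/m^3\ge\beta^{-4}$. It follows that $n\,\E\delta^4/w^2\le C\beta^2$ and $\E\delta^2/w^2\le C\beta^3$. Since $n/n_2\le1+C\beta$, we conclude that $n\,\E(T(X)-\tau)^2\le(1+C\beta)/J$. \qed

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

Write $F=\langle\theta,\mathbf X_v\rangle$ with $\|\theta\|=1$, and let $p$ be the density of $\mathbf X_v$. By data processing, we may take $Y$ to be the whole projection of $\mathbf X_v$ onto $\theta^\perp$. Let $Q=\lfloor F/h\rfloor$. Since $[F]_h$ is a function of $Q$,
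\[
I(F;Y\mid[F]_h)\le H(Q\mid[F]_h)+I(F;Y\mid Q).
\]

For the entropy term, only the cells that miss $[-\Lambda,\Lambda]$ matter. On either side, the $i$-th such cell, counting from $i=0$, has probability at most $\exp(-(\Lambda+ih)^2/2\kappa^2)$. Using $x\ln(1/x)\le\sqrt x$, we get
\[
H(Q\mid[F]_h)\le2e^{-\Lambda^2/4\kappa^2}\sum_{i\ge0}e^{-i^2h^2/4\kappa^2}\le\frac{6\kappa}{h}\,e^{-\Lambda^2/4\kappa^2}=h^2 .
\]

For the other term we use the logarithmic Sobolev inequality on an interval, in a crude form that we prove directly. Let $f\ge0$ be absolutely continuous on an interval of length $h$, and let $\bar f>0$ be its root mean square there. Since $f$ takes the value $\bar f$ somewhere, $\sup(f-\bar f)^2\le h\int(f')^2$. Using $\ln x\le x-1$, we obtain
\begin{equation}\label{eq:LSI}
\int f^2\ln\frac{f^2}{\bar f^2}\le\int\frac{(f^2-\bar f^2)^2}{\bar f^2}\le\sup(f-\bar f)^2\int\frac{(f+\bar f)^2}{\bar f^2}\le4h^2\int(f')^2 .
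\end{equation}
For almost every $y\in\theta^\perp$, the function $f(t)=\sqrt{p(y+t\theta)}$ is absolutely continuous. Apply \eqref{eq:LSI} to it on each cell, sum over the cells, and integrate over $y$. The left side becomes the expected divergence of $\mathcal L(F\mid Y,Q)$ from the uniform law on the cell $Q$. By \eqref{eq:var} and \eqref{eq:dir},
\[
I(F;Y\mid Q)\le4h^2\|\partial_\theta\sqrt p\|_2^2\le\Delta h^2 .
\]
Adding the two bounds and using $\Delta\ge1$ completes the proof. \qed

\end{document}
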